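# THE DESCENT CURVES OF THE ε-SMEARED GENERALIZED GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $\dot x=h_\varepsilon(x)$, where $-h_\varepsilon(x)$ is the shortest vector in the ε-smeared (Goldstein) generalized gradient of a locally Lipschitz function $f$. Solutions exist when $f$ is Clarke regular, and may fail to exist when $f$ is piecewise affine. The solution from each initial point is unique for all strongly convex functions on $R^n$ with Lipschitz gradient if and only if $n\le2$. In $R^3$, one example branches from an open set of initial points, and another has a branch point which survives all $C^5$-small perturbations.

## §1. Introduction

Many descent methods for locally Lipschitz functions approximate the direction $h_\varepsilon$ introduced by Goldstein [7]. They include the algorithms of Polak, Mayne and Wardi [10] and of Zhang and Tian [13], and gradient sampling [4, 6]. The direction itself is studied in [8, 9]. Zhang and Tian show that its length is lower semi-continuous, but it is discontinuous in general. We ask whether it nevertheless determines a path of descent, as the gradient of a smooth function does. We have not found this question in the literature.

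For $\varepsilon=0$ and convex $f$, the path exists and is unique in every dimension (Brezis [3]). For $\varepsilon>0$, neither the monotone nor the continuous theory of minimal-norm solutions [2] applies in general. The closest work concerns multiobjective optimization, because $h_\varepsilon$ is the common steepest descent direction of the translates $f(\cdot+z)$, $\|z\|\le\varepsilon$. For finitely many convex objectives, Attouch, Garrigos and Goudou [1] proved existence and left uniqueness open. Svaiter [12] showed that for smooth objectives the direction is in general only $\frac12$-Hölder continuous.

We prove existence for all Clarke regular functions (Theorem 1), and show that regularity cannot be omitted (Example 1). The main result concerns strongly convex functions with Lipschitz gradient: the path is unique in the plane (Theorem 2), but can branch in every higher dimension (Theorem 3). Uniqueness holds in all dimensions for polyhedral convex functions, and for strongly convex functions with Lipschitz Hessian when ε is small. We do not settle uniqueness for arbitrary convex functions in the plane.

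**Definition 1.1.** Let $f:R^n\to R$ be locally Lipschitz, $\partial f$ its Clarke generalized gradient, and $B$ the closed unit ball. For $\varepsilon>0$ put
$$\partial_\varepsilon f(x)=\mathrm{co}\bigcup_{z\in\varepsilon B}\partial f(x+z),\qquad p(x)=-h_\varepsilon(x)=\mathrm{Nr}(\partial_\varepsilon f(x)),$$
where Nr denotes the point of least norm.

**Definition 1.2.** The function $f$ is *regular* if, for all $y$ and $w$, the directional derivative $f'(y;w)$ exists and equals $\max_{g\in\partial f(y)}\langle g,w\rangle$. Convex functions and $C^1$ functions are regular.

**Definition 1.3.** A *descent curve* from $x_0$ is a locally absolutely continuous curve $x(t)$, $0\le t<T$, with $x(0)=x_0$ and $\dot x=h_\varepsilon(x)$ almost everywhere. Uniqueness means that any two such curves agree on their common interval.

**Proposition** (see [5, 7, 13]).

1. The mapping $\partial_\varepsilon f$ has compact convex values, and is locally bounded and upper semi-continuous (u.s.c.).
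2. A vector $q\in\partial_\varepsilon f(x)$ equals $p(x)$ if and only if $\langle g,q\rangle\ge\|q\|^2$ for all $g\in\partial_\varepsilon f(x)$.
3. Along a Lipschitz curve $y(t)$, we have $\frac d{dt}f(y)\le\max_{g\in\partial f(y)}\langle g,\dot y\rangle$ almost everywhere.

Two reductions will be used. Replacing $f$ by $\varepsilon^{-2}f(\varepsilon\,\cdot)$ reduces the equation to the case $\varepsilon=1$. Also, for the function $f(y)+\frac12\|y'\|^2$ on $R^n\times R^k$, the shortest vector at $(x,0)$ is $(p(x),0)$. Indeed, its smeared gradient there contains $\partial_\varepsilon f(x)\times\{0\}$ and projects onto $\partial_\varepsilon f(x)$. Thus descent curves lift to higher dimensions.

## §2. Some Lemmas

**Lemma 1.** *Along a descent curve from $x_0$, with $p=p(x(t))$,*
$$f(x(t)+z)-f(x_0+z)\le-\int_0^t\|p\|^2\quad\text{for all }z\in\varepsilon B.\tag{2.1}$$
*If $f$ is convex and $p_0=p(x_0)$, then*
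$$\int_0^t\|p\|^2\le\int_0^t\langle p,p_0\rangle,\qquad\|x(t)-x_0\|\le t\|p_0\|.\tag{2.2}$$

*Proof.* Parts 2 and 3 of the Proposition give (2.1). Write $p_0=\sum\lambda_ig_i$ as a convex combination, with $g_i\in\partial f(x_0+z_i)$ and $z_i\in\varepsilon B$. For convex $f$, the left side of (2.1) at $z_i$ is at least $\langle g_i,x(t)-x_0\rangle$. Averaging gives the first inequality in (2.2). The second follows from it, since $\|x(t)-x_0\|^2\le t\int_0^t\|p\|^2$. ∎

The next lemma uses the idea of Polyak's theorem on the convexity of the image of a small ball [11].

**Lemma 2.** *Let $f$ be μ-strongly convex with $M$-Lipschitz Hessian, and let $\varepsilon M<\mu$. Then $p$ is locally Lipschitz on the open set where $p\ne0$.*

*Proof.* For a unit vector $u$, put $\phi(y)=\langle\nabla f(y),u\rangle$. Since $\|\nabla\phi\|\ge\mu$, a minimizer $z$ of $\phi(x+\cdot)$ on $\varepsilon B$ satisfies $\|z\|=\varepsilon$ and $\nabla\phi(x+z)=-\kappa z$ with $\kappa\ge\mu/\varepsilon$. Hence
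$$\phi(x+\tilde z)-\phi(x+z)\ge\tfrac12(\mu/\varepsilon-M)\|\tilde z-z\|^2\quad\text{for all }\tilde z\in\varepsilon B,$$
and $z$ is unique. Adding these inequalities for two centres $x,x'$, with minimizers $z,z'$, gives
$$(\mu/\varepsilon-M)\|z-z'\|\le M\|x-x'\|.$$
Thus $g(x,u)=\nabla f(x+z)$ is locally Lipschitz in $x$, uniformly in $u$.

Let $u,u'$ be the directions of $p=p(x)$ and $p'=p(x')$. By part 2 of the Proposition, $p=g(x,u)$ and $p'=g(x',u')$. Minimality gives $\langle g(x,u)-g(x,u'),p-p'\rangle\le0$. Therefore $\|p-p'\|\le\|g(x,u')-g(x',u')\|$. ∎

In the rest of this section $n=2$, $\varepsilon=1$, $f$ is μ-strongly convex, and $\nabla f$ is $L$-Lipschitz. We work in a sufficiently small ball $U$ about a point $x_0$ with $p(x_0)\ne0$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\mu$, $L$ and $\|p(x_0)\|$. Write
$$p(x)=s\,u,\qquad s=\|p(x)\|,\qquad u=(\cos\theta,\sin\theta),\qquad e=(-\sin\theta,\cos\theta),$$
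with axes chosen so that $\theta(x_0)=0$. Primes indicate the same quantities at a point $x'$.

The line through $p$ in the direction $e$ supports $\partial_1f(x)$. For each $x$ we can therefore fix a convex combination
$$p=\lambda_1g_1+\lambda_2g_2,\qquad g_i=\nabla f(x+z_i)=p+\gamma_ie,\quad z_i\in B,\quad\gamma_1\ge0\ge\gamma_2.$$
Put $\delta=\lambda_1|\gamma_1|+\lambda_2|\gamma_2|$. The two terms are equal, so $\delta\le2\min_i|\gamma_i|\le C$.

**Lemma 3.** *For $x,x'\in U$ and $t\ge0$,*
$$|s-s'|\le L\|x-x'\|,\qquad|\theta-\theta'|^2+\delta|\theta-\theta'|\le C\|x-x'\|,\tag{2.3}$$
$$s(x-tu)\le s-\mu t+Ct^2,\tag{2.4}$$
$$\|z_i\|=1,\qquad-\langle z_i,u\rangle\ge\mu/L.\tag{2.5}$$

*Proof.* The Hausdorff distance between $\partial_1f(x)$ and $\partial_1f(x')$ is at most $L\|x-x'\|$. This gives the bound on $|s-s'|$, and also $\langle p',p\rangle\ge s^2-sL\|x-x'\|$. Adding the symmetric inequality yields
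$$\|p-p'\|^2\le(s+s')L\|x-x'\|.$$
Moreover,
$$s\cos(\theta'-\theta)+\gamma_i\sin(\theta'-\theta)=\langle g_i,u'\rangle\ge s-2L\|x-x'\|.$$
Choosing $i$ with $\gamma_i\sin(\theta'-\theta)\le0$ completes (2.3).

For any vector $r$,
$$\|p+r\|\le s+\langle r,u\rangle+\|r\|^2/(2s).\tag{2.6}$$
Applying this to $p+r=\sum\lambda_i\nabla f(x-tu+z_i)$ gives (2.4).

Finally, if $\|w+u\|<\mu/L$ and $t>0$, then
$$\langle\nabla f(x+z_i+tw),u\rangle\le s-\mu t+Lt\|w+u\|<s,$$
so $z_i+tw\notin B$. Hence $\|z_i\|=1$ and $\langle z_i,w\rangle\ge0$. Let $w$ tend to $-u-(\mu/L)z_i$ to obtain (2.5). ∎

Let $z(x,g)$ be the minimizer of $f(x+z)-\langle g,z\rangle$ over $B$. Then $z(x,g_i)=z_i$, and strong convexity gives
$$\|z(x,g)-z(x',g')\|\le\big(L\|x-x'\|+\|g-g'\|\big)/\mu.\tag{2.7}$$
Regarding θ as an independent variable, define the bounded Lipschitz function
$$\Lambda(x,\theta)=\frac{\langle z,e(\theta)\rangle}{\max\{-\langle z,u(\theta)\rangle,\ \mu/L\}},\qquad z=z\big(x,s(x)u(\theta)\big).$$

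The Hölder estimate in (2.3) is too weak for uniqueness. It improves at points of equal speed.

**Lemma 4.** *Let $x,x'\in U$ satisfy $s=s'$, and write $\Delta=x'-x=d\,e+l\,u$. Then*
$$|\theta-\theta'|\le C\|\Delta\|,\qquad\|\Delta\|\le C|d|,\tag{2.8}$$
$$|l-\Lambda(x,\theta)d|\le C(\delta+\delta'+\|\Delta\|)\|\Delta\|.\tag{2.9}$$

*Proof.* (i) Suppose $\vartheta=\theta'-\theta\ne0$. Choose $i$ with $\gamma_i\sin\vartheta\le0$, and put $y=x+z_i$. Then
$$v:=s-\langle g_i,u'\rangle\ge c|\vartheta|(|\vartheta|+|\gamma_i|).$$
Since $\langle\nabla f,u'\rangle\ge s$ on $x'+B$, we have $\|y-x'\|\ge1+v/L$, whereas $\|y-x\|=1$. Define $y'=x'+z'_j$ and $v'$ symmetrically. Adding the differences of squared distances gives
$$(v+v')/L\le\langle y-y',x-x'\rangle\le\mu^{-1}\|g_i-g'_j\|\,\|\Delta\|\le C(|\vartheta|+|\gamma_i|+|\gamma_j'|)\|\Delta\|.$$
Hence $|\vartheta|\le C\|\Delta\|$.

(ii) By (2.3), (2.4) and $s=s'$, we have $-l\le C|d|+C\|\Delta\|^2$. Exchanging $x$ and $x'$ and using (i) gives the same bound for $l$. As $U$ is small, $\|\Delta\|\le C|d|$.

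(iii) Put $t_i=\langle z_i,\Delta\rangle-\frac12\|\Delta\|^2$, so that $\|x+z_i-x'\|\le1-t_i$. If $t_i\ge0$, let $y_i=x+z_i-t_iu$. Otherwise let $y_i$ be the projection of $x+z_i$ on $x'+B$. In both cases $y_i\in x'+B$ and
$$\|\nabla f(y_i)-g_i\|\le C\|\Delta\|,\qquad\langle\nabla f(y_i)-g_i,u\rangle\le-\psi(t_i),$$
where $\psi(t)=\min\{\mu t,Lt\}$. The vector $\sum\lambda_i\nabla f(y_i)$ has norm at least $s'=s$, so (2.6) gives $\sum\lambda_i\psi(t_i)\le C\|\Delta\|^2$.

Let $z=z(x,p)$. By (2.7), $\sum\lambda_i\|z_i-z\|\le\delta/\mu$. Since ψ is Lipschitz, it follows that
$$\langle z,\Delta\rangle\le C(\delta+\|\Delta\|)\|\Delta\|.$$
Exchange $x$ and $x'$, noting that $\|z-z(x',p')\|\le C\|\Delta\|$ by (i) and (2.7). We obtain
$$|d\langle z,e\rangle+l\langle z,u\rangle|=|\langle z,\Delta\rangle|\le C(\delta+\delta'+\|\Delta\|)\|\Delta\|.$$
By (2.5), the denominator of $\Lambda(x,\theta)$ differs from $-\langle z,u\rangle$ by at most $\delta/\mu$. This proves (2.9). ∎

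## §3. The Descent Curve and its Uniqueness

For a step $\tau>0$, let $x^\tau(t)$ be the polygon which interpolates, at the times $k\tau$, the iteration
$$x_{k+1}=x_k+\tau h_\varepsilon(x_k).$$
We pass to the limit in a descent inequality, as is customary for gradient flows.

**Theorem 1.** *Let $f$ be locally Lipschitz and regular. Then a descent curve starts from every point, and every uniform limit of the polygons $x^\tau$ as $\tau\to0$ is a descent curve. If $f$ is also bounded below or convex, every descent curve extends to $[0,\infty)$.*

*Proof.* Since $h_\varepsilon$ is locally bounded, the polygons are uniformly Lipschitz on some initial interval, and a subsequence converges uniformly there. Let $x(t)$ be any uniform limit, and let $t<t'$. For each vector $w$, Fatou's lemma and upper semi-continuity give
$$\langle w,x(t)-x(t')\rangle\le\int_t^{t'}\max_{g\in\partial_\varepsilon f(x(r))}\langle w,g\rangle\,dr.$$
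Using upper semi-continuity again, we find that $-\dot x(t)\in\partial_\varepsilon f(x(t))$ wherever $\dot x(t)$ exists.

Fix $\|z\|<\varepsilon$. For small τ, the $k$-th segment of $x^\tau+z$ lies in $x_k+\varepsilon B$. By the Proposition, $\frac d{dt}f(x^\tau+z)\le-\|\dot x^\tau\|^2$. Integrating, applying the Cauchy–Schwarz inequality and passing to the limit, we get
$$f(x(t')+z)-f(x(t)+z)\le-\frac{\|x(t')-x(t)\|^2}{t'-t}.$$
By continuity this holds for all $z\in\varepsilon B$.

Wherever $\dot x(t)$ exists, it follows that $f'(x(t)+z;\dot x(t))\le-\|\dot x(t)\|^2$ for all these $z$ simultaneously. By regularity, $\langle g,-\dot x\rangle\ge\|\dot x\|^2$ for all $g\in\partial_\varepsilon f(x)$. Hence $-\dot x=p(x)$.

If $f$ is bounded below or convex, Lemma 1 shows that a descent curve stays bounded on bounded intervals. It can therefore be continued indefinitely. ∎

**Theorem 2.** *Exactly one descent curve on $[0,\infty)$ starts from each point in each of the following cases:*

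(1) *$n\le2$, and $f$ is strongly convex with Lipschitz gradient;*

(2) *$f$ is the maximum of finitely many affine functions;*

(3) *$f$ is μ-strongly convex with $M$-Lipschitz Hessian, and $\varepsilon M<\mu$.*

*Proof.* By Theorem 1, it suffices to prove uniqueness for a short time from an arbitrary $x_0$. If $p_0=p(x_0)=0$, the curve is constant by (2.2). Suppose $p_0\ne0$.

(1) We may take $n=2$ and $\varepsilon=1$. By (2.3) and (2.4), along a descent curve in $U$ we have $-C\le\dot s\le-c$ almost everywhere. Two descent curves from $x_0$ can thus be parametrized by $r=\|p_0\|-s$, for $r$ in a small interval $[0,r_*]$. The resulting curves $x(r),x'(r)$ are $C$-Lipschitz, and their derivatives are parallel to $u(r),u'(r)$. Lemma 4 applies to
$$\Delta(r)=x'(r)-x(r)=d(r)e(r)+l(r)u(r).$$
Where $d(r)\ne0$, define
$$Q(r)=\log|d(r)|+\int_0^{\theta(r)}\Lambda(x(r),\alpha)\,d\alpha.$$
The integral is bounded. Its purpose is to cancel the effect on $d$ of the rotation of $e$, whose total variation we do not control.

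Suppose $\rho=\|\Delta(r)\|>0$. With $\delta,\delta'$ evaluated at $r$, put
$$\sigma=c_0\rho(\rho+\delta+\delta'),\qquad\tilde r=r-\sigma.$$
Since $\rho\le Cr$, we can fix the constant $c_0>0$ so that always $\sigma\le\min\{\rho,r/2\}$. We claim that
$$d(\tilde r)\ne0,\qquad|Q(\tilde r)-Q(r)|\le C\sigma.\tag{3.1}$$

On $[\tilde r,r]$ we have $\|\Delta\|\le C\rho$, and hence $|\theta-\theta'|\le C\rho$ by (2.8). By (2.3), applied to each curve, the quantity $|\theta-\theta(r)|$ is bounded on this interval by each of
$$C\sqrt\sigma,\qquad C\sigma/\delta,\qquad C\sigma/\delta'+C\rho.$$
Use the first, second or third bound according as $\rho$, $\delta$ or $\delta'$ is the largest. In every case, both θ and $\theta'$ stay within $C\rho$ of $\theta(r)$. Consequently
$$\langle e(\tilde r),\Delta(\tilde r)-\Delta(r)\rangle=O(\rho\sigma).$$

Let $\vartheta=\theta(\tilde r)-\theta(r)$, so that $\vartheta=O(\rho)$ and $\vartheta^2=O(\sigma)$. Write $\Lambda=\Lambda(x(r),\theta(r))$. By (2.9) and $\rho\le C|d(r)|$,
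$$d(\tilde r)=d(r)\cos\vartheta-l(r)\sin\vartheta+O(\rho\sigma)=d(r)\big(1-\Lambda\vartheta+O(\sigma)\big).$$
For small $r_*$ the last factor is close to 1, and $\log|d|$ changes by $-\Lambda\vartheta+O(\sigma)$. Since Λ is Lipschitz, the integral in $Q$ changes by $\Lambda\vartheta+O(\sigma)$. This proves (3.1).

Now repeat the step from $\tilde r$, and continue indefinitely. The parameters stay positive, so the step lengths have a finite sum. By (3.1), $Q$ stays bounded along this sequence, and so $|d|$ stays above a positive constant. But then the step lengths, which are at least $c_0d^2$, cannot have a finite sum.

Hence $x(r)=x'(r)$ on $[0,r_*]$. Both curves traverse this arc with speed $\|p_0\|-r$, so they also agree as functions of time.

(2) The set on which an affine piece is active is closed. Hence $\partial_\varepsilon f(x)\subset\partial_\varepsilon f(x_0)$ for $x$ near $x_0$, and there $\langle p(x),p_0\rangle\ge\|p_0\|^2$. By (2.2), for small $t$,
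$$\int_0^t\|p-p_0\|^2\le\int_0^t\big(\|p_0\|^2-\langle p,p_0\rangle\big)\le0.$$
Thus $x(t)=x_0-tp_0$.

(3) This follows from Lemma 2 and Gronwall's inequality. ∎

## §4. Examples

The first example shows that existence does not follow from strict differentiability almost everywhere, which is the hypothesis of [13].

**Example 1.** On $R^2$ let
$$f(y)=y_2+\max\{0,\ y_1-|y_2|\}.$$
The gradient is $(0,1)$ outside the cone $y_1\ge|y_2|$, and is $(1,0)$ or $(1,2)$ on its two halves. For $x$ in the sector $0<x_2<-x_1$, the nearest point of the cone is the origin. In this sector, therefore,
$$h_\varepsilon(x)=(0,-1)\ \text{ if }\|x\|>\varepsilon,\qquad h_\varepsilon(x)=(-\tfrac12,-\tfrac12)\ \text{ if }\|x\|\le\varepsilon.$$
Along a descent curve, $\frac d{dt}\|x\|^2$ is negative in the first case and positive in the second. A curve starting on the arc $\|x\|=\varepsilon$ must therefore stay on the arc for a while, contradicting the positive derivative there. So no descent curve starts on this arc. The curves from an open set of points above the arc reach it in finite time and cannot be continued.

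The second example gives the following result.

**Theorem 3.** *Let $\mathcal S_n$ be the class of strongly convex $C^\infty$ functions on $R^n$ with Lipschitz gradient.*

(1) *For $\varepsilon=1$, there are $f\in\mathcal S_3$ and a nonempty open set of points from each of which at least two descent curves start.*

(2) *There is $f_0\in\mathcal S_3$ with the following property. For every $C^5$ function $f$ sufficiently close to $f_0$ in $C^5(2B)$, and every ε sufficiently close to 1, two distinct descent curves start from some point.*

(3) *For every $n\ge3$ and $\varepsilon>0$, uniqueness fails for some $f\in\mathcal S_n$, and for some strongly convex polynomial.*

The idea is to place three collinear gradients on the face of $\partial_1f(0)$ nearest the origin. Two different pairs of them then generate two descent curves.

**Example 2.** Write $y=(Y,y_3)$ and $x=(X,x_3)$, with $X,Y\in R^2$. The lower unit hemisphere is the graph of $\ell(Y)=-\sqrt{1-\|Y\|^2}$. Put
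$$A_1=(\tfrac12,-\tfrac12),\quad A_2=(\tfrac12,\tfrac12),\quad A_3=(\tfrac12,0),\quad A_*=(\tfrac12,-\tfrac14),\quad\omega=\tfrac1{\sqrt2}-\tfrac1{\sqrt3}.$$
Choose $\ell_0\in C^\infty(R^2)$ which equals $\ell(Y)-\frac12\|Y-A_i\|^2$ near $A_i$, $i=1,2,3$, and is less than $\ell$ at all other points of the closed unit disc. Put $D(y)=y_3-\ell_0(Y)$. Then $D\ge0$ on $B$, with equality only at the three points $z_i=(A_i,\ell(A_i))$.

For $i=2,3$, let $\chi_i:R^2\to[0,1]$ be a smooth cutoff which equals 1 near $A_i$ and vanishes near the other two of $A_1,A_2,A_3$. With $k=(5\omega/(4K),0)$, define
$$f(y)=y_3+\tfrac K2\|Y-A_*\|^2+\tfrac12\big(1+\chi_3(Y)\langle k,Y-A_3\rangle\big)D^2+\sum_{i=2}^3\chi_i(Y)\,m_i(D).\tag{4.1}$$
Here the $m_i$ are smooth, $m_i(0)=m_i'(0)=m_i''(0)=0$, and $\|m_i\|_{C^2}\le\frac18$. Any smooth germ with these three zero values can be used, after cutting it off close to 0. Put $\nu_i=m_i'''(0)$ and $\nu_1=0$.

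For large $K$ we have $\partial_3^2f\ge\frac12$ on $4B$, and the Hessian of $f-\frac K2\|Y-A_*\|^2$ is bounded there independently of $K$ and the $m_i$. Fix $K$ so large that all the functions (4.1) are strongly convex on $4B$.

Each of them agrees on $2B$ with a member of $\mathcal S_3$. To obtain one, multiply $f$ by a cutoff which equals 1 on $3B$ and is supported in $4B$. Then add a large multiple of $\phi(\|y\|^2)$, where φ is smooth and convex, vanishes on $[0,4]$, and has slope 1 on $[9,\infty)$.

*Proof of Theorem 3.* (i) *Two smooth vector fields.* Let $e_1,e_2,e_3$ be the coordinate vectors. On $B$ we have $\partial_3f\ge1+D/2$, so $\partial_3f$ attains its minimum 1 only at the $z_i$. The gradients there are $g_i=(\gamma_i,1)$, where
$$\gamma_1=(0,-K/4),\qquad\gamma_2=(0,3K/4),\qquad\gamma_3=(0,K/4).$$
Hence
$$p(0)=e_3=\tfrac34g_1+\tfrac14g_2=\tfrac12g_1+\tfrac12g_3,\qquad g_3=\tfrac12(g_1+g_2).\tag{4.2}$$

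For $(x,q)$ near $(0,e_3)$, the function $\langle\nabla f,q\rangle$ increases with $y_3$. Its minimizers on $x+B$ therefore lie on the lower hemisphere, near the $z_i$. Parametrize that hemisphere by $Y=A_i+b$, and put
$$c_i=\nabla\ell(A_i),\quad L_i=\nabla^2\ell(A_i),\quad a_i=x_3-\langle c_i,X\rangle,\quad k_1=k_2=0,\quad k_3=k.$$
Thus $c_1=(1,-1)/\sqrt2$, $c_2=(1,1)/\sqrt2$ and $c_3=(1/\sqrt3,0)$. Up to terms of third order in $(x,v,b)$,
$$D=a_i+\tfrac12\|b\|^2-\langle L_iX,b\rangle+\tfrac12\langle L_iX,X\rangle,$$
$$\langle\nabla f,(v,1)\rangle=1+D+a_i\langle k_i,b\rangle+\tfrac12\nu_ia_i^2-a_i\langle c_i,v\rangle+\langle\gamma_i+Kb,v\rangle.$$

The Hessian in $b$ at the base point is the identity. Near each $z_i$ there is therefore a unique critical point $z_i(x,q)$ on the sphere. It is a local minimizer and depends smoothly on $(x,q)$. The corresponding value $G_i(x,q)$ is concave and positively homogeneous in $q$, and
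$$g_i:=\partial_qG_i=\nabla f(z_i(x,q)),\qquad\partial_xG_i=\nabla^2f(z_i(x,q))\,q.$$
Minimizing in $b$ gives, up to terms of third order,
$$\begin{aligned}G_i(x,(v,1))={}&1+a_i+\langle\gamma_i,v\rangle-a_i\langle c_i,v\rangle+\tfrac12\nu_ia_i^2\\&+\tfrac12\langle L_iX,X\rangle-\tfrac12\|Kv-L_iX+a_ik_i\|^2.\end{aligned}\tag{4.3}$$

For $j=2,3$, consider the equations in $(q,\lambda)$
$$q=\lambda g_1+(1-\lambda)g_j,\qquad G_1=G_j.\tag{4.4}$$
Their Jacobian is nonsingular, because the $G_i$ are concave in $q$ and $g_1\ne g_j$. Near the values in (4.2) they have a unique smooth solution, with $q=P_j(x)$ and $0<\lambda<1$. At this solution $\|q\|^2=G_1$. By part 2 of the Proposition,
$$p(x)=P_j(x)\quad\text{whenever the remaining }G_i\text{ is at least }G_1\text{ at }(x,P_j(x)).\tag{4.5}$$

(ii) *Two descent curves through the origin.* Follow the solution of $\dot x=-P_j(x)$, $x(0)=0$, and write $P_j$ as a positive multiple of $(v,1)$. The first-order terms in $G_1=G_j$ show that $\dot v(0)=(w_j,0)$ for some number $w_j$. Hence
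$$x_3=-t+O(t^2),\qquad X=-\tfrac12t^2(w_j,0)+O(t^3).\tag{4.6}$$
By (4.3), the first coordinate of $g_i$ is $t\big((c_i+Kk_i)_1-K^2w_j\big)+O(t^2)$. The first coordinate of (4.4) now gives
$$(1+K^2)w_2=\tfrac1{\sqrt2},\qquad(1+K^2)w_3=\tfrac1{\sqrt2}+\tfrac\omega8.$$
Thus $w_2<w_3$, and the two curves have different accelerations.

Let $V=\frac12(G_1+G_2)-G_3$. Substitute (4.6) in (4.3). The terms $\langle\gamma_i,v\rangle$ cancel, and along the $j$-th curve
$$V=t^2\Big(\tfrac12\omega w_j+\omega w_j-\tfrac54\omega w_j+\tfrac12\|k\|^2+\tfrac14\nu_2-\tfrac12\nu_3\Big)+O(t^3).$$
From now on we impose
$$\nu_3=\tfrac12\nu_2+\|k\|^2+\tfrac14\omega(w_2+w_3).\tag{4.7}$$
The coefficient of $t^2$ becomes $\omega(2w_j-w_2-w_3)/8$. On the curve $j=2$ this is negative, and $V=G_1-G_3$. On the curve $j=3$ it is positive, and $V=\frac12(G_2-G_1)$. By (4.5), both curves solve $\dot x=h_1(x)$ for small $|t|$.

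(iii) *Equations for a branch point.* Evaluating $G_i$ and $g_i$ at $(x,P_2(x))$, put
$$\beta(x)=G_1-G_3,\qquad J(x)=\det(g_1,g_2,g_3),\qquad\zeta(x)=\langle\nabla\beta(x),P_2(x)\rangle.$$
All three vanish at 0. By the implicit function theorem, the $G_i$, $g_i$ and $P_j$ persist under small changes of ε and $C^5$-small changes of $f$, and vary continuously in $C^2$. We claim that, with or without such a change, two distinct descent curves pass through every point $x$ near 0 at which
$$\beta=J=\zeta=0.\tag{4.8}$$

Put $q=P_2(x)$. Since $\beta=0$, the $g_i$ lie in the plane $\langle\cdot,q\rangle=\|q\|^2$. Since $J=0$, they are collinear, say $g_3=\alpha g_1+(1-\alpha)g_2$ with α near $\frac12$. Thus $q$ also solves (4.4) for $j=3$, and $P_3(x)=q$.

The function $V_\alpha=\alpha G_1+(1-\alpha)G_2-G_3$ has $\partial_qV_\alpha=0$ at $(x,q)$. Its initial derivative along either integral curve is therefore $-\zeta$, where
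$$\zeta=\langle\partial_xV_\alpha,q\rangle.\tag{4.9}$$
Hence $G_3-G_1$ on the curve $j=2$, and $G_2-G_1$ on the curve $j=3$, vanish at $t=0$ together with their first derivatives. By (ii) and continuity, their second derivatives are positive on a uniform time interval, and the accelerations of the curves differ. The claim follows from (4.5).

We next compute the Jacobian of (4.8) at 0 for the function (4.1). We have $\beta(x)=V(x,P_2(x))$ and $\partial_qV(0,e_3)=0$, so (4.3) gives $d\beta=-\omega\,dx_1$.

By (4.2), $dJ$ is a nonzero multiple of the differential of the first coordinate of $\frac12(g_1+g_2)-g_3$. The matrices $L_1+L_2$ and $L_3$ are diagonal. On the plane $x_1=0$, (4.3) therefore shows that this differential is
$$\big(-\omega+\tfrac54\omega\big)\,dx_3=\tfrac14\omega\,dx_3.$$
So the Jacobian is nonsingular exactly when $\partial_2\zeta(0)\ne0$.

The $\nu_i$ enter (4.3) only through $\frac12\nu_ia_i^2$, so they do not affect the first derivatives of $P_2$ at 0. The second derivatives of $P_2$ do not enter $\nabla^2\beta(0)$, since $\partial_qV=0$ there. Finally, $a_3$ does not contain $x_2$. Hence
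$$\partial_2\zeta(0)=(\nu_*-\nu_2)/(2\sqrt2)\tag{4.10}$$
for a number $\nu_*$ independent of $m_2$ and $m_3$.

(iv) *Proof of (2) and (3).* Take $\nu_2\ne\nu_*$, take $\nu_3$ from (4.7), and call the resulting member of $\mathcal S_3$ $f_0$. The solution 0 of (4.8) is nondegenerate, so it persists under perturbation. This proves (2).

Next approximate $f_0$ in $C^5(4B)$ by a polynomial, which is then strongly convex on $4B$. Add $(\|y\|/3)^{2N}$. For large $N$ this term is arbitrarily small in $C^5(2B)$ and makes the polynomial strongly convex on all of $R^3$. Now (2) and the two reductions in §1 give (3).

(v) *A curve of branch points.* For (1), take instead $\nu_2=\nu_*$, again with (4.7). For small parameters $(d,\xi,\eta)$ consider
$$f_{d,\xi,\eta}=f+\chi_2(Y)\big(\xi(D-d)+\tfrac12\eta(D-d)^2\big).$$
For this function we solve
$$\beta=J=0,\qquad D\big(z_2(x,P_2(x))\big)=d.$$
At the base point, the left side of the last equation has differential $dx_3-(dx_1+dx_2)/\sqrt2$. By (iii) the system is nonsingular. Its solution $x(d,\xi,\eta)$ is smooth, and $\partial_dx(0)$ is a nonzero multiple of $e_2$.

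Let $Z(d,\xi,\eta)$ be the value of ζ at this solution. Then $\partial_dZ(0)=0$ by (4.10). When $d=\xi=0$, the solution is $x=0$, with the same $z_i$ and $g_i$ as before and with $\partial_3^2f_{0,0,\eta}(z_2)=1+\eta$. Thus $Z(0,0,\eta)=\eta/2$ by (4.9). The equation $Z=0$ therefore defines a smooth function $\eta=\Omega(d,\xi)$, with $\Omega=\partial_d\Omega=0$ at the origin.

Solve the ordinary differential equation
$$m''(d)=\Omega(d,m'(d)),\qquad m(0)=m'(0)=0.$$
Then $m''(0)=m'''(0)=0$. In (4.1), replace the germ of $m_2$ by that of $m_2+m$. This preserves (4.7).

Put $\bar x(d)=x(d,m'(d),m''(d))$. The new function has the same gradient and Hessian as $f_{d,m'(d),m''(d)}$ at the three points $z_i$ belonging to $\bar x(d)$. The critical point equations for the $z_i$, the equations (4.4) and, by (4.9), the equations (4.8) involve only these derivatives. Hence $\bar x(d)$ satisfies (4.8) for the new function, for all small $d$. The curve $\bar x$ has tangent direction $e_2$ at 0.

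(vi) *Proof of (1).* For $j=2,3$, the integral curves of $-P_j$ through the points $\bar x(d)$ sweep out a smooth surface, which near 0 is a graph $x_1=S_j(x_2,x_3)$. By (iii), all these curves are descent curves near 0. The functions $S_2,S_3$ agree on the projection Γ of $\bar x$ to the $(x_2,x_3)$-plane. By (4.6),
$$S_j(0,x_3)=-\tfrac12w_jx_3^2+O(x_3^3).$$
So the points strictly between the two surfaces, whose projections lie above Γ in the $x_3$-direction, form an open set that meets every neighbourhood of 0.

Take a descent curve from such a point, sufficiently near 0. Since $p$ is continuous for smooth $f$, its velocity is close to $-e_3$, and its projection soon reaches Γ. The product $(x_1-S_2)(x_1-S_3)$ is negative initially and nonnegative at that time. The curve therefore meets one of the two surfaces no later than this.

From the meeting point, follow the integral curve in that surface to a point $\bar x(d)$. Then continue along either of the two descent curves from $\bar x(d)$. This gives two distinct descent curves from the chosen point, and both extend to $[0,\infty)$ by Theorem 1. ∎
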